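# Gaussian Pooling Amplifies Federated PAC-Bayesian Complexity Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated PAC-Bayesian learning merges the clients' posteriors by a geometric mean and charges the result their average KL divergence $b$ from the prior. For $K$ clients with $n$ samples each, this suggests a generalization gap of order $\sqrt{b/(Kn)}$. We determine the true worst case for Gaussian posteriors with learned covariances. If every client stays within $b\ge1$ nats of the prior, the pool can be $\Theta(e^{2b})$ nats away, and this loss carries over to the gap. If only the average is constrained, one round of diagonal pooling improves with $K$ at a logarithmic rate. With full covariances, $\log(K^4n)\pm O(1)$ nats for the entire federation are necessary and sufficient to overfit in one round. Exact Gibbs posteriors for least squares on label-skewed data also exhibit exponential amplification.

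## 1. Introduction

In Bayesian federated learning (FL), each client fits a posterior $Q_k$ and the server forms the *pool* $\bar Q\propto\prod_kQ_k^{1/K}$. For Gaussians this is precision-weighted averaging. Zhao, Liu, Ding and Zhang [1] analyze it with PAC-Bayesian tools [2, 3]. Their proof replaces the KL divergence of the pool by the average of the local divergences, and the resulting bound decays as $1/\sqrt{Kn}$. Their algorithm, FedPB, trains means and variances against that local complexity.

The replacement is valid as an inequality when all covariances are frozen at that of a common prior. Once covariances are learned, a client also chooses its own weight in the pool, and multiplying a precision by $T$ costs it only about $\frac12\log T$ nats. We ask for the best guarantee that local divergences can then provide.

**Related works.** Barnes, Dytso and Poor [4] obtain a $1/K$ improvement for plain averaging under Bregman or Lipschitz losses. Wang, Long and Mao [5] extend this analysis using conditional mutual information. Sefidgaran et al. [6] allow any aggregation of one model *sampled* from each posterior, and in one round obtain order $\sqrt{b/n}$ up to logarithmic terms. Pooling uses the densities, so it falls outside these results, and we show that it violates even the last rate. Jobic, Haddouche and Guedj [7] compute the divergence of the global posterior directly, which remains valid.

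Precision weighting also underlies posterior averaging [8] and Fisher merging [9, 10], and pooling exact Gibbs posteriors reproduces the centralized one [11]. Chamberlain and Leamer [12] showed that matrix-weighted averages can lie far from the vectors being averaged. Our full-covariance examples use this effect, together with sample-specific features like those of [13]. Our one-round upper bounds use the replace-one idea of algorithmic stability [14]. We know of no earlier work that gives the worst-case gap under local KL constraints when covariances are learned.

**Our contributions.** **First**, we find the worst-case gap, up to absolute constants, when every local divergence is at most $b\ge1$. In the table, $x=e^{2b}/K$ and each entry is truncated at 1.

| Covariances | Posteriors may use all data | One round |
|---|---|---|
| Diagonal | $\sqrt{\log(1+x)/n}$ | $\sqrt{\log(1+x^2)/n}$ |
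| Full | $\sqrt{x/n}$ | $\min\{x,\sqrt x\}/\sqrt n$ |

**Additionally**, we treat the average divergence, which is the complexity used in [1]. For diagonal covariances and $1\le b\le\log K\le n$, the one-round rate is $b/\sqrt{n\log K}$. For full covariances, we locate the overfitting threshold to within a constant number of nats. **Finally**, we show that amplification occurs for ordinary Gibbs posteriors, and that it is unbounded with client-specific priors.

## 2. Problem Setting

There are $K\ge3$ clients with independent samples $S_k\sim D_k^{\otimes n}$, where the $D_k$ may differ. Models are vectors $w\in\mathbb R^d$, and the loss takes values in $[0,1]$. Let $g_k(w)$ be the population risk minus the empirical risk of $w$ on client $k$. We write $Qf=\int f\,dQ$ and $|w|_A^2=w^\top Aw$, and $\langle\cdot\rangle$ denotes an average over $k$. The standard normal distribution function is $\Phi$. The constants in $C$, $\gtrsim$ and $\asymp$ are absolute.

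Until Section 5.2 the clients share a Gaussian prior, normalized to $P=\mathcal N(0,I)$. Client $k$ sends $Q_k=\mathcal N(\mu_k,\Lambda_k^{-1})$, whose divergence is
$$b_k=D_{KL}(Q_k\|P)=\tfrac12\big(|\mu_k|^2+\operatorname{tr}\psi(\Lambda_k)\big),\qquad\psi(\zeta)=\zeta^{-1}-1+\log\zeta .$$
Put $\bar b=\langle b_k\rangle$. The pool and its *gap* are
$$\bar Q=\mathcal N(\bar\mu,\bar\Lambda^{-1}),\qquad M=K\bar\Lambda=\sum_k\Lambda_k,\qquad M\bar\mu=\sum_k\Lambda_k\mu_k,\qquad G=\langle\bar Qg_k\rangle .$$

Learners are *local* if each $Q_k$ depends only on $S_k$, as in one round of FL. They are *joint* if each $Q_k$ may depend on all samples. A bound that is uniform over posteriors must cover joint learners. The *worst-case gap* under a constraint on $(b_k)$ is the supremum of $\mathbb EG$ over dimensions, losses, distributions and learners that satisfy the constraint for every sample.

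Hoeffding's lemma gives $\mathbb Ee^{\lambda g_k(w)}\le e^{\lambda^2/(8n)}$. Averaging over $\lambda\sim\mathcal N(0,2n)$ gives $\mathbb Ee^{ng_k(w)^2}\le\sqrt2$. The Donsker–Varadhan inequality $Qf\le D_{KL}(Q\|R)+\log Re^f$ yields the standard bounds
$$G\le\frac{D_{KL}(\bar Q\|P)+\log(1/\delta)}\lambda+\frac\lambda{8Kn},\qquad\mathbb EG\le\sqrt{\frac{\mathbb ED_{KL}(\bar Q\|P)}{2Kn}}.\tag{1}$$
For fixed $\lambda>0$, the first holds for all posteriors with probability at least $1-\delta$.

The bound of [1] has $\bar b$ in place of $D_{KL}(\bar Q\|P)$. It is stated for each $Q_k$ evaluated on its own client. That version cannot hold, since $K$ independent copies of a problem have the same average gap as one copy. We study the bound for $\bar Q$, which is the measure used in its proof and the model that FedPB outputs.

## 3. Main theorem

We first constrain every client separately.

**Theorem 1 (Optimal bound for Gaussian pooling).** *Let $b\ge1$ and $x=e^{2b}/K$. Put $\Psi=x$ for full covariances and $\Psi=\log(1+x)$ for diagonal ones. If $\max_kb_k\le b$, then*
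$$D_{KL}(\bar Q\|P)\le CK\Psi .$$
*Under this constraint, the worst-case gap of joint learners is $\asymp\min\{1,\sqrt{\Psi/n}\}$.*

*Proof.* **Step 1: one client.** Let $t_k=e^{2b_k}$ and $z_k=|\mu_k|^2$. Let $a_k=\min\{1,\lambda_{\min}(\Lambda_k)\}$ and $A_k=\max\{1,\lambda_{\max}(\Lambda_k)\}$. Then $z_k+\psi(a_k)+\psi(A_k)\le2b_k$. Since $\zeta\le e^{1+\psi(\zeta)}$ and $1/\zeta\le4e^{\psi(\zeta)-1}$,
$$A_k\le4a_kt_ke^{-z_k},\qquad|\mu_k|^2_{\Lambda_k}\le2a_kt_k.\tag{2}$$

Let $E_k=\Lambda_k-I$, and let $F_k$ be the positive part of $\Lambda_k-2I$. Integrating $\psi'(\zeta)=(\zeta-1)/\zeta^2$ gives $(\zeta-1)^2\le2\max\{1,\zeta\}^2\psi(\zeta)$. Hence
$$\|E_k\|_F^2\le4A_k^2b_k,\qquad\|E_k-F_k\|_F^2\le16b_k.\tag{3}$$

Next, $e^{1+\psi(\zeta)}=\zeta e^{1/\zeta}\ge\zeta+1$, so $(\zeta-2)_+\le e(e^{\psi(\zeta)}-1)$. Define $h(u)=\log(1+e(e^u-1)/K)$. As $K>e$, this function is convex and $h(u)\le u$ for $u\ge0$. Both $h$ and $e^u-1$ vanish at zero, so they are superadditive. Summing over eigenvalues gives
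$$\operatorname{tr}F_k\le et_k,\qquad\log\det(I+F_k/K)\le h(2b_k).\tag{4}$$

**Step 2: the pool.** Let $\Lambda^0=\langle\Lambda_k-F_k\rangle\preceq\bar\Lambda$. Convexity of $\psi$ on $(0,2]$ gives $\operatorname{tr}\psi(\Lambda^0)\le2\bar b$. We have $1/\zeta\le2+2\psi(\zeta)$ and $\psi(1/2)>0.3$. Thus, for a pool of any number of clients,
$$\|\bar\Lambda^{-1}\|\le2+4\bar b,\qquad\bar\Lambda\text{ has at most }7\bar b\text{ eigenvalues below }\tfrac12.\tag{5}$$

The function $\log(1+\zeta)-\psi(\zeta)$ is increasing, and $X\mapsto\log\det(I+X)$ is subadditive on positive semidefinite matrices. Therefore
$$\operatorname{tr}\psi(\bar\Lambda)\le\operatorname{tr}\psi(\Lambda^0)+\log\frac{\det(I+\bar\Lambda)}{\det(I+\Lambda^0)}\le2\bar b+\sum_kh(2b_k).\tag{6}$$
Completing the square gives, for every $w$,
$$|w-\bar\mu|_M^2+\sum_k|\bar\mu-\mu_k|_{\Lambda_k}^2=\sum_k|w-\mu_k|^2_{\Lambda_k}.\tag{7}$$

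**Step 3: upper bounds.** Let $t=e^{2b}$ and $s=\sum_ka_k$, so that $M\succeq sI$. Taking $w=0$ in (7) and using (2),
$$|\bar\mu|^2\le2t,\qquad\sum_k|\bar\mu-\mu_k|^2_{\Lambda_k}\le2ts.\tag{8}$$
With (6), this gives $D_{KL}(\bar Q\|P)\le3t$, the claim for full covariances.

For diagonal covariances, Jensen's inequality gives $\bar\mu_i^2\le\sum_k(\Lambda_k)_{ii}\mu_{k,i}^2/M_{ii}$. So, whatever the $b_k$,
$$|\bar\mu|^2\le2K\bar b,\qquad D_{KL}(\bar Q\|P)\le3K\bar b.\tag{9}$$
This proves the claim when $b\ge\log K$, since then $\log x\ge b$. The bound $3t$ proves it when $x\le1$.

In the remaining case, (6) is at most $CK\log(1+x)$. By (5), the coordinates with $M_{ii}<K/2$ contribute at most $14b^2\le14K$ to $|\bar\mu|^2$. By (2), the others contribute at most
$$\sum_kz_k\min\{1,8xe^{-z_k}\}\le K\log(8x).$$
This proves the divergence bound, and (1) gives the upper bound on the gap.

**Step 4: a diagonal example.** For a unit vector $u$ and $|\gamma|\le1$, let $N_T(u,\gamma)$ be the Gaussian proportional to $e^{-T(u^\top w-\gamma)^2/2}P(dw)$. Its precision is $I+Tuu^\top$ and its mean is $T\gamma u/(1+T)$, so
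$$D_{KL}(N_T(u,\gamma)\|P)\le\tfrac12\log(1+T).\tag{10}$$
Take $T=e^{2b}-1$ and $X=T/K\asymp x$.

Let $d=K$ and $1\le m\le n$. A data point of client $k$ is $(k,i,y)$, with a uniform cell $i\in[m]$ and an independent uniform sign $y$. Every table $c\in\{\pm1\}^m$ has zero-one risk $1/2$. The majority table $\hat c_k$ has a nonnegative gap, which bounds the absolute gap of every table. The label sum $Y$ in a cell has $\mathbb EY^2=n/m$ and $\mathbb EY^4\le4(n/m)^2$. By Hölder's inequality, $\mathbb E|Y|\ge\frac12\sqrt{n/m}$. The expected gap of $\hat c_k$ is therefore at least $\frac14\sqrt{m/n}$.

Encode the tables by $2^m$ equally spaced points $\gamma(c)\in[-1,1]$, including the endpoints. On client $k$, let $w$ predict with the table whose code is nearest to $w_k(1+X)/X$. Client $k$ sends $N_T(e_k,\gamma(\hat c_k))$. Under the pool,
$$w_k(1+X)/X\sim\mathcal N(\gamma(\hat c_k),\eta^{-2}),\qquad\eta=X/\sqrt{1+X}.$$
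If decoding always succeeds with probability at least $\pi\ge1/2$, then $\mathbb E\bar Qg_k\ge\frac14(2\pi-1)\sqrt{m/n}$.

For $\eta\le4$, take $m=1$, which gives $\pi=\Phi(\eta)$. For $\eta>4$, take $m=\min\{n,\lfloor\log_2\eta\rfloor-1\}$, which gives $\pi=2\Phi(2)-1>0.95$. In both cases,
$$\mathbb E\bar Qg_k\gtrsim\min\Big\{1,\sqrt{\log(1+X^2)/n}\Big\}.\tag{11}$$
These learners are local, and they prove the diagonal lower bound for $X\ge1$.

For $X<1$, form as many disjoint groups of $q=\lceil1/X\rceil$ clients as possible. They cover at least half of the clients. The others have constant loss and send $P$. Each group shares one distribution and one coordinate, and its members use the majority label of their $qn$ points, with $m=1$. The calculation above applies with $qX\ge1$ in place of $X$. It gives $\mathbb EG\gtrsim1/\sqrt{qn}\gtrsim\sqrt{x/n}$, as required for both covariance classes.

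**Step 5: a full-covariance example.** We use the following *memorization problem*. All data are uniform indices $j\in[N]$, and the loss is $\mathbf 1\{w_j\le\nu/2\}$ for a parameter $\nu>0$. The model has two further coordinates $\alpha\in\mathbb R^2$, which the loss ignores. Let $v_k$ be the indicator vector of the indices in $S_k$, scaled to unit length.

As $N\to\infty$, all $Kn$ indices are distinct with probability tending to one, and the $v_k$ are then orthonormal. Suppose that on this event, under $\bar Q$, unseen coordinates are standard normal and seen coordinates have mean at least $\nu$ and variance at most 2. Then
$$\liminf_{N\to\infty}\mathbb EG\ge\Phi(\nu/2)-\Phi\big(-\nu/(2\sqrt2)\big)\ge2\Phi(\nu/3)-1.\tag{12}$$

Let $X\ge1$ and $\theta=X^{-1/2}$. Choose unit vectors $f_k$ in the $\alpha$-plane with $\sum_kf_k=0$. Client $k$ sends $N_T(u_k,1)$, where $u_k=\sqrt{1-\theta^2}f_k+\theta v_k$. With $V=\sum_kv_k$, we have $\sum_k\Lambda_k\mu_k=T\theta V$ and $MV=(K+T\theta^2)V$. Hence $\bar\mu=\frac12\sqrt X\,V$. Since $\bar\Lambda\succeq I$, (12) applies with $\nu=\frac12\sqrt{X/n}$. These local learners attain gap $\gtrsim\min\{1,\sqrt{x/n}\}$. ∎

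By (1) with large $n$, the divergence bounds of Theorem 1 are also optimal. For $x\ge1$, a single round already attains the worst case. For $x<1$, local learners do better, which we show by measuring the influence of one client.

Let $R_k$ be the pool with $Q_k$ replaced by $P$. Its precision is $M_k/K$, where $M_k=M-E_k$. Define
$$\Delta_k=\bar Qg_k-R_kg_k,\qquad\kappa_k=D_{KL}(\bar Q\|R_k),\qquad H_k^2=\int\big(\sqrt{d\bar Q}-\sqrt{dR_k}\big)^2,$$
and recall that $H_k^2\le\min\{2,\kappa_k\}$.

**Lemma 1 (Influence of a client).** *For local learners, $\mathbb EG=\mathbb E\langle\Delta_k\rangle$, and the following hold.*

*(a) $\mathbb EG\le2\mathbb E\langle H_k\rangle$, and $(\mathbb EG)^2\le\frac2n\,\mathbb E\langle H_k^2\rangle\,\big(1+\mathbb ED_{KL}(\bar Q\|P)/K\big)$.*

*(b) $\Delta_k\le2\sqrt{\kappa_k(1+\xi_k)/n}$ for some $\xi_k\ge0$ with $\mathbb E\xi_k\le1$.*

*(c) $H_k^2\le8\epsilon_k^2+\|M_k^{-1}\|\,|r_k|^2/K$, where $\epsilon_k=\|M^{-1/2}E_kM^{-1/2}\|_F$ and $r_k=\Lambda_k(\mu_k-\bar\mu)+\bar\mu$.*

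*(d) If $\|M^{-1}\|,\|M_k^{-1}\|\le\sigma/K$ with $\sigma\ge1$, then $\kappa_k\le C\sigma^2b_ke^{4b_k}(1+|\bar\mu|^2)/K^2$.*

*Proof.* As $R_k$ is independent of $S_k$, we have $\mathbb ER_kg_k=0$ and $\mathbb ER_kg_k^2\le1/(4n)$. By Cauchy–Schwarz,
$$\Delta_k^2\le2H_k^2(\bar Qg_k^2+R_kg_k^2).$$
Since $|g_k|\le1$, this gives the first part of (a). Donsker–Varadhan applied to $n\sum_kg_k^2$ gives
$$n\,\mathbb E\langle\bar Qg_k^2\rangle\le\mathbb ED_{KL}(\bar Q\|P)/K+\tfrac12\log2.$$
A second use of Cauchy–Schwarz completes (a). For (b), take $\xi_k=\log R_ke^{ng_k^2}$. Then $n\bar Qg_k^2\le\kappa_k+\xi_k$ and $nR_kg_k^2\le\xi_k$, and we use $H_k^2\le\min\{2,\kappa_k\}$.

The means of $\bar Q$ and $R_k$ differ by $M_k^{-1}r_k$. With $\zeta_i$ the eigenvalues of $M^{-1}M_k$,
$$2\kappa_k=\sum_i(\zeta_i-1-\log\zeta_i)+|r_k|^2_{M_k^{-1}}/K.$$
If $\epsilon_k\le1/2$, the sum is at most $\epsilon_k^2$. Otherwise $H_k^2\le2\le8\epsilon_k^2$. This proves (c).

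In all cases the sum is at most
$$\sum_i(\zeta_i+\zeta_i^{-1}-2)=\operatorname{tr}(M^{-1}E_kM_k^{-1}E_k)\le\sigma^2\|E_k\|_F^2/K^2.$$
Since $r_k=\Lambda_k\mu_k-E_k\bar\mu$, (d) follows from (2) and (3). ∎

**Theorem 2 (Optimal one-round rate).** *Under the constraint of Theorem 1, the worst-case gap of local learners is*
$$\asymp\min\big\{1,\sqrt{\Psi/n},\,x/\sqrt n\big\}.$$

*Proof.* The lower bounds are (11) and Step 5. By Theorem 1 and Lemma 1(a), it remains to show $\langle H_k^2\rangle\le Cx^2$ for $x\le1$. We bound the two terms of Lemma 1(c).

We have $M_k\succeq sI$, and (2) gives $s\ge K/(4t)$. By (2) and (8),
$$\sum_k|r_k|^2\le8t\sum_k|\mu_k-\bar\mu|^2_{\Lambda_k}+2K|\bar\mu|^2\le32t^2s.$$
So the second term averages to at most $32x^2$.

For the first term, let $W$ be the part of $M^{-1}$ on its eigenvalues above $2/K$. By (5), $\|M^{-1}\|\le6b/K$ and $\operatorname{tr}(WM)\le7b$. Put $\omega_k=\operatorname{tr}(WF_k)$. By (3) and (4),
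$$\epsilon_k\le24b^{3/2}/K+\operatorname{tr}(M^{-1}F_k)\le Cx+\omega_k.$$
Each $\omega_k$ is at most $6ebt/K$. Also $\sum_k\omega_k\le7b$, because $\sum_kF_k\preceq M$. Thus $\langle\omega_k^2\rangle\le42eb^2t/K^2\le Cx^2$. ∎

**Corollary 1 (The critical divergence).** *Let $\varepsilon$ be below a small absolute constant and $n\varepsilon^2$ above a large one. For local or joint learners, the worst-case gap reaches $\varepsilon$ at*
$$b=\tfrac12\log(Kn\varepsilon^2)+O(1)\quad\text{(full)},\qquad b=\tfrac12\log K+\Theta(n\varepsilon^2)\quad\text{(diagonal)}.$$

*Proof.* By Theorems 1 and 2, the transition occurs at $\Psi\asymp n\varepsilon^2$, where $x\ge2$. Solve for $b$. ∎

With covariances frozen at $I$, (1) shows that the same gap needs $b\ge2Kn\varepsilon^2$.

## 4. FedPB: Limits of the average divergence

Summed over clients, the FedPB objective penalizes $\bar b$. This allows a few clients to spend much more than the rest. We start with diagonal covariances, which FedPB uses in practice.

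**Theorem 3 (Diagonal covariances).** *Let $b\ge1$ and $\beta=\max\{b,\log K\}$. Under $\bar b\le b$, the worst-case gap of local diagonal learners is*
$$\asymp\frac b\beta\min\Big\{1,\sqrt{\beta/n}\Big\}.$$

*Proof.* For the lower bound, let $\lfloor Kb/\beta\rfloor\ge Kb/(2\beta)$ clients run the local construction of Step 4 with $T=e^{2\beta}-1$. The others have constant loss and send $P$. Then $X\ge e^\beta/2$, and (11) gives the claim.

If $b\ge\log K$, the upper bound follows from (1) and (9). Suppose $b<\log K$. At most a fraction $8b/\log K$ of the clients have $b_k>\frac18\log K$. For every other client, apply Lemma 1(d), using $\sigma=6\log K$ from (5) and the bound on $|\bar\mu|$ from (9). This gives
$$H_k^2\le\kappa_k\le C(\log K)^4/\sqrt K\le C/(\log K)^2.$$
Hence $\langle H_k\rangle$ and $\langle H_k^2\rangle$ are both at most $Cb/\log K$. Lemma 1(a) and (9) now bound $\mathbb EG$ by both $Cb/\log K$ and $Cb/\sqrt{n\log K}$. ∎

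With full covariances, the average divergence needed to overfit tends to zero as $K$ grows.

**Theorem 4 (Full covariances).** *Let $B\ge1$ and $\rho=e^B/(K^4n)$. Let $\Gamma$ be the worst-case gap of local learners under $\sum_kb_k\le B$. Then*
$$\Gamma\le C\rho^{1/5},\qquad\text{and}\qquad\Gamma\ge2\Phi(\sqrt\rho/12)-1\quad\text{if }\rho\ge1.$$
*Thus $\Gamma$ rises from $0.01$ to $0.99$ within a window of constant width around $B=\log(K^4n)$.*

*Proof.* **Lower bound.** Two clients will move an unused coordinate far from zero. Every client then couples its data weakly to that coordinate.

Take the memorization problem with $T=e^{B-1}-1$. Since $\rho\ge1$, we have $T\ge e^B/4\ge K$. Let $\theta=\sqrt{K/T}$ and $u_\pm=(\theta,\pm\sqrt{1-\theta^2})$. Under $Q_1$ and $Q_2$, let $\alpha$ have laws $N_T(u_+,1)$ and $N_T(u_-,1)$. Under the other posteriors, let $\alpha$ be standard normal. Under each $Q_k$, let
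$$w\mid\alpha\sim\mathcal N(K^{-1/2}\alpha_1v_k,\,I).$$
These posteriors are Gaussian and local. Since $Q_k\alpha_1^2\le2$, the chain rule and (10) give $\sum_kb_k\le\log(1+T)+1=B$.

When the $v_k$ are orthonormal, the negative log density of the pool is, up to a constant,
$$\frac{|\alpha|^2}2+\frac TK\big[(\theta\alpha_1-1)^2+(1-\theta^2)\alpha_2^2\big]+\frac{K-1}{2K^2}\alpha_1^2+\frac12\big|w-K^{-3/2}\alpha_1V\big|^2.$$
So $\alpha_1$ has precision in $[3,4]$ and mean at least $\frac12\sqrt{T/K}$. Each seen coordinate has variance at most 2 and mean at least $\frac12\sqrt{T/(K^4n)}\ge\sqrt\rho/4$. Apply (12) with $\nu=\sqrt\rho/4$.

**Upper bound.** We may assume $\rho\le1$. Fix a sample and order the clients so that $b_1\ge\dots\ge b_K$. The estimates on $\bar\mu$ and $\kappa_k$ below hold for each sample, so this order may depend on the data.

Put $B'=\sum_{k\ge3}b_k$ and $\sigma=12(1+B')$. Applying (5) to the last $K-2$ clients shows that $\|M^{-1}\|,\|M_k^{-1}\|\le\sigma/K$.

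Let $Z=(1+2B')t_2$. Since $t_k-1\le2b_kt_k$, we have $\sum_{k\ge2}t_k\le K+Z$. Use (2) in (7), first at $w=0$ and then at $w=\mu_1$:
$$|\bar\mu|^2\le\frac{C\sigma}K\big(t_1z_1e^{-z_1}+K+Z\big),\qquad|\bar\mu-\mu_1|^2\le\frac{C\sigma}K(1+z_1)(K+Z).$$
Now $z_1\le2B$ and $z_1\min\{t_1e^{-z_1},Z\}\le\sqrt{t_1Z}$. Also $t_2\le\sqrt{t_1t_2}\le e^{B-B'}$. Taking the better of the two estimates gives
$$1+|\bar\mu|^2\le C\sigma^2\big(B+e^{B-B'}/K\big).\tag{13}$$
By (6) and (13), $D_{KL}(\bar Q\|P)\le Ce^B$. Then (1) gives $\mathbb EG\le C\sqrt{K^3\rho}$, which settles the case $K\le\rho^{-1/5}$.

For $k\ge10$ we have $b_k\le B'/8$. Lemma 1(d) and (13) give
$$\frac1K\sum_{k\ge10}\kappa_k\le\frac{C\sigma^4B'e^{B'/2}}{K^3}\Big(B+\frac{e^{B-B'}}K\Big)\le C\Big(\frac{e^{3B/4}}{K^3}+\frac{e^B}{K^4}\Big)\le Cn\rho^{3/4}.$$
Use $\Delta_k\le2$ for the first nine clients. For the rest, use Lemma 1(b) and Cauchy–Schwarz. We obtain $\mathbb EG\le18/K+C\rho^{3/8}$, which settles the case $K>\rho^{-1/5}$. ∎

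The example has IID data, and all but two clients are within $1/K$ nats of the prior. Theorem 4 locates the threshold. We do not claim that the exponent $1/5$ below it is optimal.

## 5. Evaluation

The examples above were designed to be extremal. We now evaluate, in closed form, two settings that follow design choices of [1].

### 5.1. Gibbs posteriors on non-IID data

Let $K$ be even. Half of the clients see only the label $y_k=1$, and the others see only $y_k=-1$. All features have the form $(1,T^{-1/2}e_j)$ with $j$ uniform on $[N]$. The model predicts the sign of $w_0+T^{-1/2}w_j$, so every model has average zero-one risk $1/2$.

Each client sends its exact Gibbs posterior for the squared surrogate loss:
$$Q_k(dw)\propto\exp\Big(-\frac T{2n}\sum_{j\in S_k}\big(w_0+T^{-1/2}w_j-y_k\big)^2\Big)P(dw).$$

**Proposition 1.** *Let $T=(12Kn)^2$. Then $b_k\le\log(Kn)+3.5$ for every sample. Whenever the $Kn$ indices are distinct, the pool has empirical zero-one risk at most $\Phi(-3)<0.0014$.*

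*Proof.* The surrogate is nonnegative, so $b_k$ is at most the negative logarithm of the normalizing constant. That quantity is $\frac12\log\det(I+TJ/n)$ plus the minimum of the ridge objective, where $J$ is the Gram matrix. The choice $w=(y_k,0)$ bounds the minimum by $1/2$. We have $J=\mathbf 1\mathbf 1^\top+J_0/T$ with $J_0\succeq0$ and $\operatorname{tr}J_0=n$. Hence
$$b_k\le\tfrac12\log(1+T)+1\le\log(Kn)+3.5.$$

For distinct indices, the normal equations of the pool give $\bar\mu_0=0$ and $\bar\mu_j=y_k\sqrt T/(Kn+1)$ for $j\in S_k$. Each $w_j$ has variance at most 1. By a Schur complement, $w_0$ has variance $(1+TKn/(Kn+1))^{-1}\le2/T$. Every training margin therefore has mean $1/(Kn+1)$ and standard deviation at most $(1+\sqrt2)/\sqrt T$. Their ratio exceeds 3. ∎

Take $K=10$, $n=5000$, $\delta=0.05$ and large $N$. Substituting $\bar b\le14.4$ for the pooled divergence in (1) would certify a risk below 1.5%, while the true risk is 50%. Each client explains its labels with the intercept. The intercepts cancel at the server, which then fits the sample-specific features. Since this pool equals the centralized Gibbs posterior, any aggregation rule that reproduces that posterior behaves in the same way.

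### 5.2. Client-specific priors

Zhao et al. also allow a separate prior for each client. In that generality, even diagonal local learners can overfit with arbitrarily small divergences.

Use the problem of Step 4 with $m=n$. Fix $0<\varepsilon\le1/2$ and let $P_k=\mathcal N(\tau e_k,I)$. Client $k$ keeps this mean and changes the precision of coordinate $k$ to $1+\varepsilon\gamma$, where $\gamma=\gamma(\hat c_k)$. Then $D_{KL}(Q_k\|P_k)\le\varepsilon^2$.

Under the pool, coordinate $k$ has variance at most 2 and mean $\tau(1+\varepsilon\gamma)/(K+\varepsilon\gamma)$, which is strictly increasing in $\gamma$. Let the model predict with the table whose mean is nearest. As $\tau\to\infty$, decoding succeeds with probability tending to one. So $\liminf_{\tau\to\infty}\mathbb EG\ge1/4$ for every $K$, $n$ and $\varepsilon$.

With a common prior, the $1/\sqrt{Kn}$ bound can be restored by changing the server. Averaging means and covariances arithmetically gives a Gaussian within $\bar b$ of $P$, by convexity. A server that keeps precision weighting can instead compute the pooled divergence and use (1).

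## References

[1] Z. Zhao, Y. Liu, W. Ding, and X.-P. Zhang, "Federated PAC-Bayesian learning on non-IID data," arXiv:2309.06683, 2023.

[2] D. A. McAllester, "PAC-Bayesian model averaging," in *COLT*, 1999.

[3] O. Catoni, "PAC-Bayesian supervised classification: The thermodynamics of statistical learning," arXiv:0712.0248, 2007.

[4] L. P. Barnes, A. Dytso, and H. V. Poor, "Improved information theoretic generalization bounds for distributed and federated learning," in *ISIT*, 2022.

[5] Z. Wang, C. Long, and Y. Mao, "Generalization in federated learning: A conditional mutual information framework," arXiv:2503.04091, 2025.

[6] M. Sefidgaran, R. Chor, A. Zaidi, and Y. Wan, "Lessons from generalization error analysis of federated learning: You may communicate less often!," in *ICML*, 2024.

[7] P. Jobic, M. Haddouche, and B. Guedj, "Federated learning with nonvacuous generalisation bounds," arXiv:2310.11203, 2023.

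[8] M. Al-Shedivat, J. Gillenwater, E. Xing, and A. Rostamizadeh, "Federated learning via posterior averaging: A new perspective and practical algorithms," arXiv:2010.05273, 2020.

[9] M. Matena and C. Raffel, "Merging models with Fisher-weighted averaging," in *NeurIPS*, 2022.

[10] D. Jhunjhunwala, S. Wang, and G. Joshi, "FedFisher: Leveraging Fisher information for one-shot federated learning," arXiv:2403.12329, 2024.

[11] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "Equivalence between nested Gibbs measures and log-linear combinations of Gibbs measures," arXiv:2609.19988, 2026.

[12] G. Chamberlain and E. E. Leamer, "Matrix weighted averages and posterior bounds," *Journal of the Royal Statistical Society, Series B*, vol. 38, 1976.

[13] V. Nagarajan and J. Z. Kolter, "Uniform convergence may be unable to explain generalization in deep learning," in *NeurIPS*, 2019.

[14] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, 2002.
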